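\documentclass[11pt,a4paper]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=3cm,top=3.5cm,right=3cm,bottom=3.5cm]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\wt}{\widetilde}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theo}{Theorem}[section]
\newtheorem{deff}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}

\begin{document}
\title{Backward stability for the zeros of rational matrices\\ from general representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

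\begin{abstract}
We determine when all the zeros of a square complex rational matrix
$R(\la)=D(\la)+C(\la)A(\la)^{-1}B(\la)$ can be computed with a small relative
backward error in each of the four polynomial matrices, each expressed in its own
basis. We assume that each basis is polynomially well conditioned on a convex compact
set, and that the degrees are fixed multiples of a parameter $k$. Weight the
equilibrium measure of each set by the degree. If the measures of $A$ and $D$ have the
same sum as those of $B$ and $C$, then a random perturbation, followed by a backward
stable eigensolver applied to one pencil, attains backward error $\eps$ with high
probability. The number of bits needed is logarithmic in $k$, the matrix sizes and
$1/\eps$. Otherwise no algorithm can do this: for some inputs, an inverse polynomial
backward error requires floating-point outputs with $\Omega(k)$ bits. We also show that
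the monomial--Chebyshev pencil of P\'erez and Quintana can amplify errors exponentially,
and that a random perturbation and essentially doubled precision make it backward stable
with respect to the joint norm of the data.
\end{abstract}

\maketitle

\section{Introduction}

Consider an $m\times m$ complex rational matrix that is given in the form
\begin{equation}\label{eq:R}
R(\la)=D(\la)+C(\la)A(\la)^{-1}B(\la),
\end{equation}
where $A(\la)$, $B(\la)$, $C(\la)$ and $D(\la)$ are polynomial matrices and $A(\la)$ is
$n\times n$. When this representation is minimal, the finite zeros of $R(\la)$ are the
roots of the determinant of the system matrix \cite{Rosenbrock}
\begin{equation}\label{eq:P}
P(\la)=\begin{bmatrix}A(\la)&B(\la)\\-C(\la)&D(\la)\end{bmatrix}.
\end{equation}
We would like to compute these zeros in a backward stable way. This means that the
computed numbers, all together, are the exact zeros of one nearby representation with
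the same sizes, degree bounds and polynomial bases.

P\'erez and Quintana \cite{PQ} linearized \eqref{eq:R} directly, in order to avoid the
errors caused by a conversion to state-space form. Their pencils use one basis for $A$
and $C$ and another one for $B$ and $D$. They left the stability of the resulting
algorithms as future work, already for scalar equations. Pencils for sums of polynomials
and of rational functions in different bases had been built earlier by Robol, Vandebril
and Van Dooren \cite{RVV}.

Backward error results for the whole spectrum are known for polynomial matrices in the
monomial basis \cite{DLPV,VD}, for polynomials and polynomial matrices in several other
bases \cite{LVV,NN,NRV}, and for rational matrices whose strictly proper part is in
state-space form \cite{DQV}. Recent work treats barycentric forms \cite{SN} and
coefficientwise errors of individual eigenpairs \cite{Perez}. These analyses do not
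cover representations that mix several bases. It is natural to expect that bases which
are safe separately remain safe when they are mixed.

The purpose of this paper is to decide exactly when this is true. Suppose that the basis
of each block $X\in\{A,B,C,D\}$ is polynomially well conditioned on a convex compact set
with equilibrium measure $\nu_X$, and that the degree bounds $d_X$ are fixed multiples of
a parameter $k$. Measure the backward error of each block relative to the norm of that
block. We prove that everything depends on the identity
\begin{equation}\label{eq:balanced}
d_A\nu_A+d_D\nu_D=d_B\nu_B+d_C\nu_C .
\end{equation}
If \eqref{eq:balanced} holds, a randomized method that solves one generalized eigenvalue
problem attains backward error $\eps$, with high probability, using
$O(\log(2knm/\eps))$ bits. The input need not be minimal or regular. If
\eqref{eq:balanced} fails, there are inputs for which no list of floating-point numbers
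with $o(k)$ bits has backward error below a fixed inverse power of $k$. Since this
concerns only the output, it applies to every algorithm. For instance, the intersections
of a Chebyshev series on $[-1,1]$ with a Chebyshev series on $[0,2]$ cannot be computed
backward stably. For discs and segments, \eqref{eq:balanced} says that the pairing of
bases in \cite{PQ} and its transpose are the only stable ways of mixing different sets.

Several of our tools have well-known antecedents. Regularizing an eigenvalue problem by a
random perturbation is the idea behind \cite{BGKS,DDS,KS}, and the area of the
pseudospectrum is used for this purpose in \cite{BKMS}. Our moment bounds use the
conditioning arguments of \cite{AM,SST}. That rounding the output can by itself preclude
a form of backward stability was shown for elementwise errors of quadratics in
\cite{MV}. Our lower bound uses finite differences as in P\'olya's theorem on
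integer-valued entire functions \cite{Polya}.

Section \ref{sec:prelim} collects definitions and basic estimates. Section
\ref{sec:upper} presents the stable method, and Section \ref{sec:dichotomy} contains the
characterization \eqref{eq:balanced}, which is illustrated in Section \ref{sec:example}.
In Section \ref{sec:BMB} we show that, after a random perturbation, suitably scaled
pencils of \cite{PQ} need only doubled precision for the joint normwise backward error.
In Section \ref{sec:scalar} we apply this to the scalar pencil of \cite{PQ}, and we show
that without the perturbation it can amplify errors exponentially. Section
\ref{sec:conclusions} lists what remains open. Two longer proofs are given in the
appendices.

\section{Preliminaries}\label{sec:prelim}

We work over $\C$. For constant matrices, $\|\cdot\|_2$ is the spectral norm and
$\dagger$ denotes the pseudoinverse. We write $\br{\la}=(1+|\la|^2)^{1/2}$, and
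$\chi(\la,z)=|\la-z|/(\br{\la}\br{z})$ is the chordal metric. Area measure is $d^2\la$,
and $d\sigma=\pi^{-1}\br{\la}^{-4}d^2\la$. A chordal disc of radius $\varrho\le1$ has
$\sigma$-measure $\varrho^2$, so $\int\chi(\la,z)^{-1}d\sigma(\la)=2$. Gaussian variables
are complex and circular.

\subsection{Representations and backward errors}

Let $\phi_0,\dots,\phi_d$ be a basis of the polynomials of degree at most $d$. For
$X=\sum_jX_j\phi_j$ we put
\[
\|X\|=\Big(\sum_j\|X_j\|_F^2\Big)^{1/2},\qquad
w(\la)=\Big(\sum_j|\phi_j(\la)|^2\Big)^{1/2}=\max_{\|p\|=1}|p(\la)|>0 .
\]
We call $w$ the weight of the basis. Norms of pencils refer to the basis $1,\la$.

Each block $X$ in \eqref{eq:P}, where $n,m\geq1$, has its own degree bound $d_X\ge0$,
basis, norm and weight $w_X$. The representation is minimal if $\det A\not\equiv0$ and
the matrices $[\,A\ \ B\,]$ and $[\,A^T\ \ C^T\,]$ have rank $n$ at every $\la\in\C$.

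\begin{deff}
A list $z_1,\dots,z_N$ of complex numbers is \emph{exact} for a representation if
$\det P(\la)$ is a nonzero constant multiple of $\prod_j(\la-z_j)$. Given positive
tolerances $\tau_X\ge\|X\|$, the \emph{backward error} of a list is the infimum of
$\max_X\|\wt X-X\|/\tau_X$ over all representations $(\wt A,\wt B,\wt C,\wt D)$, with the
same sizes and bases, for which the list is exact. It is called \emph{blockwise} if
$\tau_X=\|X\|$, and \emph{joint} if all $\tau_X$ are equal to
$\|P\|:=(\sum_X\|X\|^2)^{1/2}$.
\end{deff}

A \emph{$b$-bit number} is a complex number whose real and imaginary parts have the form
$j2^e$, with $j,e\in\mathbb{Z}$ and $|j|<2^b$. The exponents are not restricted.

\subsection{Tame functions and admissible bases}

Our upper bounds involve one large parameter $M\ge2$. We write $x\preceq y$ if
$x\le M^{\kappa}y$ for an absolute constant $\kappa$. A matrix function $h$ is called
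\emph{tame} if $\int\|h\|_2^{c}\,d\sigma\preceq1$ for an absolute constant $c\in(0,1]$.
A sum of $\preceq1$ tame functions is tame. By H\"older's inequality, so is a product of
a bounded number of them. The functions $1/\chi(\la,z)$ and $1/(\la-z)$ are tame,
uniformly in $z$.

\begin{lem}\label{lem:tame}
Let $h$ be a tame rational matrix.
\begin{itemize}
\item[\rm(a)] If $|\la_0|\preceq1$ and $\la_0$ is at distance $\succeq1$ from the poles
of $h$, then $\|h(\la_0)\|_2\preceq1$.
\item[\rm(b)] If $h=h_\infty+\sum_\xi h_\xi/(\la-\xi)$, where the points $\xi$ have
moduli $\preceq1$ and mutual distances $\succeq1$, then $h_\infty$ and all $h_\xi$ have
norm $\preceq1$.
\end{itemize}
\end{lem}
\begin{proof}
The function $\|h\|_2^c$ is subharmonic away from the poles. Its value at $\la_0$ is thus
at most its mean over a disc of radius $\succeq1$ on which $d^2\la\preceq d\sigma$. This
gives (a). For (b), apply (a) on a small circle around each $\xi$ and use Cauchy's
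formula. Since there are $\preceq1$ poles, evaluation at one point far from them then
bounds $h_\infty$.
\end{proof}

Definition \ref{def:adm} describes the bases that our method accepts.

\begin{deff}\label{def:adm}
Let $\Gamma\ge1$. A basis of the polynomials of degree at most $d$ is
\emph{$\Gamma$-admissible} if there is a polynomial $q$ of degree $d$ whose roots, called
\emph{nodes}, satisfy $|\xi_i|\le\Gamma$ and $|\xi_i-\xi_j|\ge1/\Gamma$ for $i\neq j$,
and such that
\begin{equation}\label{eq:adm}
\Gamma^{-1}\|c\|_2\le\|p\|\le\Gamma\|c\|_2\qquad\text{whenever}\qquad
p=q\,\Big(c_0+\sum_{j=1}^d\frac{c_j}{\la-\xi_j}\Big).
\end{equation}
\end{deff}

\begin{lem}\label{lem:basis}
For a $\Gamma$-admissible basis with $d,\Gamma\preceq1$, the following hold.
\begin{itemize}
\item[\rm(a)] $\|p'\|\preceq\|p\|$ for every $p$.
\item[\rm(b)] $|q|\preceq w$, and $w/|q|$ is tame and bounded at infinity.
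\item[\rm(c)] Let $p(z)=0$, let $\ell=(\la-z)/\br{z}$, and let
$\ell_1=\alpha_1\la+\alpha_0$ with $|\alpha_0|^2+|\alpha_1|^2\le1$. Then
$\|\ell_1p/\ell\|\preceq\|p\|$. In particular, $\br{z}\,\|p/(\la-z)\|\preceq\|p\|$.
\item[\rm(d)] There is $h_0\succeq1$ such that, for $|h|\le h_0$, Definition
\ref{def:adm} holds with $q(\la-h)$ and $2\Gamma$ in place of $q$ and $\Gamma$.
\end{itemize}
\end{lem}
\begin{proof}
Part (a) follows from $q'=\sum_jq/(\la-\xi_j)$ and
\[
\Big(\frac{q}{\la-\xi_i}\Big)'=\sum_{j\ne i}\frac1{\xi_i-\xi_j}
\Big(\frac q{\la-\xi_i}-\frac q{\la-\xi_j}\Big).
\]
By \eqref{eq:adm}, $w$ is within a factor $\Gamma$ of
$|q|(1+\sum_j|\la-\xi_j|^{-2})^{1/2}$, which gives (b). For (c), let $\|p\|=1$. As
$|\ell_1/\ell|\le1/\chi(\la,z)$, the function $\ell_1p/(\ell q)$ is tame, and Lemma
\ref{lem:tame}(b) bounds its coefficients $c_j$. For (d), translation by $h$ is the
operator $\exp(h\,d/d\la)$. By (a), it has norm at most $2$ when $|h|\le h_0$, for some
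$h_0\succeq1$ with $h_0\le1$.
\end{proof}

\subsection{Bases that are well conditioned on a convex set}

Let $K\subset\C$ be convex and compact, with more than one point, and let $\|\cdot\|_K$
be the maximum norm on $K$. Let $\Phi$ be the conformal map from the exterior of $K$ onto
the exterior of the unit disc with $\Phi(\la)\sim\la/\capa K$ at infinity. The Green's
function $g_K$ equals $\log|\Phi|$ outside $K$ and $0$ on $K$. It is continuous, and
\begin{equation}\label{eq:green}
g_K(\la)=\int\log|\la-\zeta|\,d\nu_K(\zeta)-\log\capa K,
\end{equation}
where $\nu_K$ is the equilibrium measure \cite{Ransford}. We use three classical facts.
For $\deg p\le d$, one has $|p|\le e^{dg_K}\|p\|_K$ on $\C$ \cite{Ransford} and
$\|p'\|_K\le\Lambda\|p\|_K$ with $\Lambda=ed^2/(2\capa K)$ \cite{Pommerenke}. Moreover,
the Faber polynomial $F_d$, of degree $d$, satisfies $|F_d-\Phi^d|\le1$ outside $K$, and
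hence $\|F_d\|_K\le2$ \cite{KP}.

\begin{deff}
A sequence of bases, one for each degree bound $d$, is \emph{well conditioned on $K$ with
exponent $\beta$} if $(d+2)^{-\beta}\|p\|_K\le\|p\|\le(d+2)^\beta\|p\|_K$ whenever
$\deg p\le d$.
\end{deff}

The monomials on the unit disc and the Chebyshev polynomials on a segment have
$\beta=1/2$. Other examples are the Jacobi polynomials with fixed parameters, and the
Lagrange bases at points of $K$ whose Lebesgue constants grow polynomially.

\begin{lem}\label{lem:convex}
Such bases are $\Gamma$-admissible with $\Gamma\le(d+2)^{O(1)}$, where the constant
depends on $K$ and $\beta$. Their weights satisfy
$\frac13(d+2)^{-\beta}e^{dg_K}\le w\le(d+2)^{\beta}e^{dg_K}$.
\end{lem}
\begin{proof}
The upper bound on $w$ is the first fact above. The lower bound follows by testing with
$1$ and $F_d$, since $\max\{1,(x-1)/2\}\ge x/3$.

Let $d\ge1$, and let $\xi_0,\dots,\xi_d\in K$ maximize the modulus of the Vandermonde
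determinant. Their Lagrange polynomials satisfy $\|l_j\|_K=1$, so
$|\xi_i-\xi_j|\ge1/\Lambda$ by convexity. Take $q=l_0$. By convexity again,
$\|q/(\la-\xi_j)\|_K\le\Lambda$, which bounds $\|p\|_K$ in terms of $c$. Conversely,
$c_j=p(\xi_j)/q'(\xi_j)$ and $1/q'(\xi_j)=-(\xi_j-\xi_0)^2l_j'(\xi_0)$ for $j\ge1$. Hence
$|c_j|\le\Lambda(\operatorname{diam}K)^2\|p\|_K$, and evaluation at $\xi_0$ bounds $c_0$.
For $d=0$ take $q=1$.
\end{proof}

\section{A backward stable method}\label{sec:upper}

In this section the four bases are $\Gamma$-admissible and otherwise unrelated. We
measure their \emph{mismatch} by
\begin{equation}\label{eq:mu}
\mu=\min\Big\{\sup_{\C}W,\ \sup_{\C}\frac1W\Big\},\qquad
W=\frac{\tau_B\tau_C\,w_Bw_C}{\tau_A\tau_D\,w_Aw_D},
\end{equation}
and we fix any $M\ge\max\{2,n,m,d_A,d_B,d_C,d_D,\Gamma,\mu\}$.

The pencil is built after three normalizations. First, we multiply the basis of $X$ by
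$\tau_X$. This preserves admissibility, and now $\tau_X=1$ and $\|X\|\le1$. Second, we
translate the four sets of nodes, one after the other, so that all the nodes have mutual
distances $\succeq1$. Lemma \ref{lem:basis}(d) allows this, because $3M^2$ discs of
radius $h_0/(2M)$ cannot cover a disc of radius $h_0$. Let $\Xi=\{\xi_1,\dots,\xi_s\}$ be
the set of all nodes. Third, we permute block rows and block columns so that
$P=[P_{ij}]_{i,j=1}^2$, with $P_{ij}$ of size $n_i\times m_j$, satisfies
\begin{equation}\label{eq:normal}
w_{11}w_{22}\le\mu\,w_{12}w_{21}\qquad\text{and}\qquad n_1\ge m_2 .
\end{equation}
Here $w_{ij}$, $q_{ij}$ and $d_{ij}$ refer to the basis of $P_{ij}$. If $\mu=\sup W$, we
swap the block columns, so that $P_{12}=A$. Otherwise we keep $P$ when $n\ge m$, and we
swap both the block rows and the block columns when $n<m$.

Scaling the block rows and block columns by scalar rational functions gives
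\[
H=\begin{bmatrix}H_{11}&H_{12}\\H_{21}&H_{22}\end{bmatrix}
:=\begin{bmatrix}P_{11}/q_{11}&P_{12}/q_{12}\\[2pt]
P_{21}/q_{21}&q_{11}P_{22}/(q_{12}q_{21})\end{bmatrix}.
\]
If $\|P\|\preceq1$, then $H$ is tame and bounded at infinity, by \eqref{eq:normal} and
Lemma \ref{lem:basis}(b). Its poles are simple and lie in $\Xi$. By Lemma
\ref{lem:tame}(b),
\begin{equation}\label{eq:H}
H(\la)=H_\infty+\sum_{\xi\in\Xi}\frac{H_\xi}{\la-\xi},
\end{equation}
and the linear map that sends $P$ to these coefficients has norm $\preceq1$. We define
\begin{equation}\label{eq:pencil}
\cL(\la)=\left[\begin{array}{c|ccc}
H_\infty&H_{\xi_1}&\cdots&H_{\xi_s}\\\hline
-I&(\la-\xi_1)I&&\\
\vdots&&\ddots&\\
-I&&&(\la-\xi_s)I
\end{array}\right].
\end{equation}
The Schur complement of the lower right block is $H(\la)$. Hence the finite eigenvalues
of $\cL$ outside $\Xi$ are the roots of $\det P$ outside $\Xi$, with their
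multiplicities. Theorem \ref{thm:upper} is the main result about this pencil.

\begin{theo}\label{thm:upper}
There are absolute constants $\kappa_1,\kappa_2$ with the following property. Let the
four bases be $\Gamma$-admissible, and let $M$ be as above. Add to every scalar
coefficient of every block $X$ an independent centered Gaussian variable with standard
deviation $\tau_XM^{-8}$. Let $\cL$ be the pencil \eqref{eq:pencil} of the result, and put
\[
r=M^{-\kappa_1},\qquad \Omega=\{\la:\ |\la|\le1/r,\ \dist(\la,\Xi)\ge r\}.
\]
Then, with probability at least $1-1/M$, every pencil $\wt\cL$ with
$\|\wt\cL-\cL\|\le M^{-\kappa_2}$ is regular, and the list of its eigenvalues in $\Omega$
is exact for a minimal representation with
\[
\|\wt X-X\|\le\tau_X/M\qquad(X=A,B,C,D),
\]
where $X$ denotes the original block. This remains true if each entry of the list is
changed by at most $M^{-\kappa_2}$.
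\end{theo}

\begin{rem}\label{rem:fp}\rm
Apart from the scalar factors $\tau_X$, the linear map in \eqref{eq:H} depends only on
the bases, and we regard it as precomputed to working accuracy. Suppose that $\cL$ is
formed with unit roundoff $u$ and passed to a backward stable eigensolver, such as a
convergent run of the QZ algorithm. Then $\|\wt\cL-\cL\|\preceq u$. So $O(\log M)$ bits
suffice for backward error $1/M$, and the cost is that of one eigenvalue problem of order
$(n+m)(1+d_A+d_B+d_C+d_D)$.
\end{rem}

The proof rests on two lemmas. In the rest of this section, $P$ and $H$ denote the
randomly perturbed matrices. Let $P_0$ and $H_0$ be obtained from them by setting the
$(2,2)$ block to zero, and put $f=\det P$ and $f_0=\det P_0$. Lemma \ref{lem:generic}
lists what the random perturbation achieves.

\begin{lem}\label{lem:generic}
For a suitable absolute constant $\kappa_1\geq1$, the following hold with probability at
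least $1-1/M$.
\begin{itemize}
\item[\rm(a)] The random perturbation has norm at most $M^{-2}$.
\item[\rm(b)] $H^{-1}$, $H_0^{-1}$ and $H_{12}^\dagger$ are tame. At $\la=\infty$, the
matrices $H$, $H_0$ and $A/q_A$ have inverses of norm $\preceq1$.
\item[\rm(c)] The roots of $f$ are simple, have modulus at most $1/(2r)$, and are at
distance at least $4r$ from one another and from $\Xi$. The same is true of $f_0$.
\item[\rm(d)] Throughout $\Omega$, the matrices
\[
\begin{bmatrix}H_{11}\\H_{21}\end{bmatrix},\quad
\begin{bmatrix}H_{11}&H_{12}\end{bmatrix},\quad
\begin{bmatrix}A/q_A\\C/q_C\end{bmatrix},\quad
\begin{bmatrix}A/q_A&B/q_B\end{bmatrix},
\]
and also $H_{12}$ if $n_1>m_2$, have smallest singular value $\succeq1$.
\item[\rm(e)] The polynomials $f$ and $f_0$ have no common root.
\end{itemize}
\end{lem}
\begin{proof}
See \ref{app:generic}.
\end{proof}

These properties give small forward errors. To turn them into backward errors, we must be
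able to move each root on its own by a moderate change of the data. Lemma \ref{lem:move}
does this, and it is the central step.

\begin{lem}\label{lem:move}
Assume {\rm(a)--(e)} of Lemma \ref{lem:generic}, and let $f(z)=0$. There is a polynomial
matrix $\Delta$, with the same block sizes and degree bounds as $P$, such that
\[
\|\Delta\|\preceq1\qquad\text{and}\qquad
\frac{d}{dt}\det(P+t\Delta)\Big|_{t=0}=\frac{f(\la)}{\la-z}.
\]
\end{lem}
\begin{proof}
We need $\tr(P^{-1}\Delta)=1/(\la-z)$. We first find a rational solution, and then we
cancel its poles without changing the trace. We have
\[
P_0^{-1}P=\begin{bmatrix}I&*\\0&Q\end{bmatrix},\qquad
Q=I+(P_0^{-1})_{22}P_{22}=I+(H_0^{-1})_{22}H_{22}.
\]
The matrix $Q$ is tame and finite at infinity, and $\det Q=f/f_0$. Its poles are simple
and are roots of $f_0$. By (e), $Q(z)$ is finite and singular. Choose a unit vector $v$
with $Q(z)v=0$, and set
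\[
Z(\la)=\frac{Q(\la)vv^*}{\la-z}=\sum_{f_0(\alpha)=0}\frac{Z_\alpha}{\la-\alpha}.
\]
The expansion holds because $Z$ is regular at $z$ and vanishes at infinity. Since $Z$ is
tame, (c) and Lemma \ref{lem:tame}(b) give $\|Z_\alpha\|_2\preceq1$. Moreover,
\begin{equation}\label{eq:trace}
\tr\big(P^{-1}P_0\diag(0,Z)\big)=\tr(Q^{-1}Z)=\frac1{\la-z}.
\end{equation}

Fix a root $\alpha$ of $f_0$. The residue at $\alpha$ of
$(\la-z)^{-1}H_0^{-1}\left[\begin{smallmatrix}0\\H_{22}\end{smallmatrix}\right]vv^*$ has
the form $\left[\begin{smallmatrix}V_\alpha\\Z_\alpha\end{smallmatrix}\right]$ and is
annihilated by $H_0(\alpha)$. Thus, with all blocks evaluated at $\alpha$,
\begin{equation}\label{eq:null}
H_{11}V_\alpha+H_{12}Z_\alpha=0,\qquad H_{21}V_\alpha=0 .
\end{equation}
By (d), $\|V_\alpha\|_2\preceq1$. We claim that there are square matrices $Y_\alpha$ and
$U_\alpha$ of norm $\preceq1$ such that $\tr Y_\alpha+\tr U_\alpha=0$ and, at $\alpha$,
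\begin{equation}\label{eq:cancel}
Y_\alpha H_{11}+H_{11}U_\alpha=0,\qquad Y_\alpha H_{12}+H_{12}Z_\alpha=0,\qquad
H_{21}U_\alpha=0 .
\end{equation}

If $n_1=m_2$, then $f_0=\pm\det P_{12}\det P_{21}$. If in addition $H_{12}(\alpha)$ is
singular, then $H_{21}(\alpha)$ is invertible, because $\alpha$ is a simple root. In this
case $V_\alpha=0$, and we take $Y_\alpha=0$ and $U_\alpha=0$. In all other cases,
$H_{12}(\alpha)^\dagger$ is a left inverse of $H_{12}(\alpha)$ of norm $\preceq1$. For
$n_1>m_2$ this is (d). For $n_1=m_2$ it follows from Lemma \ref{lem:tame}(a), since the
poles of the tame matrix $H_{12}^{-1}$ are roots of $f_0$ other than $\alpha$. We then take
\[
Y_\alpha=H_{11}V_\alpha H_{12}^\dagger,\qquad U_\alpha=-V_\alpha H_{12}^\dagger H_{11}.
\]
Their traces cancel, and \eqref{eq:cancel} follows from \eqref{eq:null}. This proves the
claim.

Finally, define
\[
\Delta=\sum_\alpha\frac1{\la-\alpha}
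\begin{bmatrix}Y_\alpha P_{11}+P_{11}U_\alpha&Y_\alpha P_{12}+P_{12}Z_\alpha\\
P_{21}U_\alpha&0\end{bmatrix}.
\]
By \eqref{eq:cancel}, each numerator vanishes at its own $\alpha$. Hence $\Delta$ is a
polynomial matrix within the degree bounds, and $\|\Delta\|\preceq1$ by Lemma
\ref{lem:basis}(c). With $Y=\sum Y_\alpha/(\la-\alpha)$ and
$U=\sum U_\alpha/(\la-\alpha)$, we have
\[
\Delta=\diag(Y,0)P+P\diag(U,0)+P_0\diag(0,Z).
\]
Since $\tr Y+\tr U=0$, the result follows from \eqref{eq:trace}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Assume (a)--(e) of Lemma \ref{lem:generic}. We have
$f=q_{11}^{m_1-n_2}q_{12}^{m_2}q_{21}^{n_2}\det H$. By (b), $f$ has degree
\[
N=(m_1-n_2)d_{11}+m_2d_{12}+n_2d_{21}\le2M^2 ,
\]
and by \eqref{eq:H} no system matrix with the same sizes and bases has a determinant of
larger degree. Let $z_1,\dots,z_N$ be the roots of $f$, and let $\Delta_1,\dots,\Delta_N$
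be given by Lemma \ref{lem:move}. For $t\in\C^N$ put $P_t=P-\sum_jt_j\Delta_j$.

By Lemma \ref{lem:tame}(a), $\|H^{-1}\|_2\preceq1$ on the circles $|\la-z_j|=r$. Hence
there is $\rho\succeq1$, with $\rho\le r$, such that the following hold for
$\|t\|_\infty\le\rho$. First, $\|P_t-P\|\le M^{-2}$. Second, $P_t$ is invertible on these
circles. So $\det P_t$ has exactly one root $z_j(t)$ inside each circle, this root is
holomorphic in $t$, and by the degree bound there are no other roots. Third, $P_t$ is
minimal. Indeed, its block $A$ is regular by (b), a rank drop can occur only at a root of
$\det P_t$, and these roots lie in $\Omega$, where (d) applies.

The map $F(t)=(z_j(t)-z_j)_j$ satisfies $F(0)=0$ and, by Lemma \ref{lem:move}, $F'(0)=I$.
The Schwarz lemma gives $\|F(t)-t\|_\infty\le2\|t\|_\infty^2/\rho^2$. If
$\|y\|_\infty\le\rho^2/8$, the map $t\mapsto y+t-F(t)$ therefore sends the polydisc
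$\|t\|_\infty\le\rho^2/4$ into itself. By Brouwer's theorem it has a fixed point, at which
$F(t)=y$. Thus every list within $\rho^2/8$ of $(z_j)$ is exact for a minimal
representation at distance at most $2M^{-2}\le1/M$ from the original one.

It remains to locate the eigenvalues of $\wt\cL$. Let $\Omega'$ be $\Omega$ with the open
discs of radius $\rho^2/16$ about the points $z_j$ removed. On $\Omega'$ we have
$\|H^{-1}\|_2\preceq1$ by Lemma \ref{lem:tame}(a), and so $\|\cL^{-1}\|_2\preceq1$ by
block elimination in \eqref{eq:pencil}. If $\kappa_2$ is large enough, all the pencils on
the segment from $\cL$ to $\wt\cL$ are invertible on $\Omega'$, and
$M^{-\kappa_2}\le\rho^2/16$. Then $\wt\cL$ has exactly one eigenvalue in each removed disc
and no other eigenvalue in $\Omega$. This completes the proof.
\end{proof}

\section{Balanced representations}\label{sec:dichotomy}

We now fix, for each block $X$, a convex compact set $K_X$ with more than one point, a
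sequence of bases that is well conditioned on $K_X$ with exponent $\beta$, and an integer
$\delta_X\ge0$. The degree bounds are $d_X=\delta_Xk$, for $k=1,2,\dots$. We write $g_X$
and $\nu_X$ for the Green's function and the equilibrium measure of $K_X$, and
\[
g=\delta_Bg_B+\delta_Cg_C-\delta_Ag_A-\delta_Dg_D .
\]
We call these data \emph{balanced} if \eqref{eq:balanced} holds. By \eqref{eq:green}, this
happens if and only if $g$ is constant. We call $\la_0$ an \emph{ordinary point} if it
lies on none of the four boundaries $\partial K_X$ and on neither coordinate axis, and
$\nabla g(\la_0)\ne0$.

Theorem \ref{thm:main} is the main result of the paper. Its constants may depend on the
sets $K_X$, the integers $\delta_X$ and $\beta$.

\begin{theo}[Blockwise backward errors]\label{thm:main}
In the setting above, the following hold.
\begin{itemize}
\item[\rm(a)] Suppose that the data are balanced. For all $k,n,m\ge1$ and $0<\eps<1$, and
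for every representation with nonzero blocks, the method of Theorem \ref{thm:upper} and
Remark \ref{rem:fp}, run with $O(\log(2knm/\eps))$ bits, returns with probability at least
$1-\eps$ a list whose blockwise backward error is at most $\eps$.
\item[\rm(b)] Suppose that the data are not balanced, and fix $n,m\ge1$. There is $c>0$
such that, for every large $k$, there is a representation with nonzero blocks and with $A$
and $P$ regular, for which every list of $\lfloor ck\rfloor$-bit numbers has blockwise
backward error at least $k^{-2\beta-1}$.
\end{itemize}
\end{theo}

The weaker joint error is governed by the sign of $g$.

\begin{theo}[Joint backward errors]\label{thm:joint}
If $g\ge0$ on $\C$ or $g\le0$ on $\C$, then the conclusion of Theorem
\ref{thm:main}{\rm(a)} holds for the joint backward error. If $g$ vanishes at an ordinary
point, then the conclusion of Theorem \ref{thm:main}{\rm(b)} holds for the joint backward
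error.
\end{theo}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:joint}]
By Lemma \ref{lem:convex}, we can take $\Gamma\le(2k)^{O(1)}$, and the function $W$ in
\eqref{eq:mu} is within a factor $(2k)^{O(1)}$ of $\tau e^{kg}$, where
$\tau=\tau_B\tau_C/(\tau_A\tau_D)$. If $g$ is constant, then one of the numbers
$(\tau e^{kg})^{\pm1}$ is at most $1$, whatever the tolerances are. For the joint error
$\tau=1$, and it is enough that $g$ has one sign. In both cases $\mu\le(2k)^{O(1)}$, and
Theorem \ref{thm:upper} applies with some $M$ such that
$1/\eps\le M\le(2knm/\eps)^{O(1)}$. The lower bounds are proved in \ref{app:lower}.
\end{proof}

For the most common sets, the balanced cases can be listed.

\begin{prop}\label{prop:list}
Suppose that each $K_X$ is a disc or a segment. Write $X\sim X'$ if
$\delta_X=\delta_{X'}$ and, when this number is positive, $K_X=K_{X'}$. The data are
balanced if and only if at least one of the following holds:
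\begin{itemize}
\item[\rm(i)] $A\sim C$ and $B\sim D$;
\item[\rm(ii)] $A\sim B$ and $C\sim D$;
\item[\rm(iii)] all blocks with $\delta_X>0$ have the same set, and
$\delta_A+\delta_D=\delta_B+\delta_C$.
\end{itemize}
\end{prop}
\begin{proof}
Equilibrium measures of distinct discs and segments are linearly independent. Indeed, they
have no atoms, and distinct circles and lines meet in finite sets, so only collinear
segments need attention. Near the leftmost endpoint $a$ occurring in a linear relation,
the densities involved are multiples of $(x-a)^{-1/2}(b_i-x)^{-1/2}$ with distinct $b_i$,
and these functions are independent. Consequently, if two distinct sets occur in
\eqref{eq:balanced} with positive degree, each of them occurs once on each side, with the
same degree. This is (i) or (ii). Otherwise we have (iii). The converse is clear.
\end{proof}

\begin{rem}\rm
Some extra precision is unavoidable in Theorem \ref{thm:main}(a). Take $n=m=1$, monomial
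bases with all $d_X=1$, and $A=1$, $B=C=\la-1$, $D=-t$, where $\eps\le t\le4\eps$. After a
blockwise perturbation of size $O(\eps)$, the two roots satisfy
$(z_1-z_2)^2=4t+O(\eps^2)$. So $z_1-z_2=\pm2\sqrt t+O(\eps^{3/2})$. If they are $b$-bit
numbers, then $\re(z_1-z_2)\in2^{-b-1}\mathbb{Z}$, because both are close to $1$. This is
possible for all such $t$ only if $b\ge\frac32\log_2(1/\eps)-O(1)$.
\end{rem}

\section{An illustrative example}\label{sec:example}

Let $p$ and $\hat p$ be Chebyshev series of degree at most $k$ on $[-1,1]$ and $[0,2]$,
respectively. The equation $p(\la)=\hat p(\la)$ is of the kind considered in \cite{RVV}.
It corresponds to $D=p$, $C=-\hat p$ and $A=B=1$, with $\delta_A=\delta_B=0$. Here
$g=g_{[0,2]}-g_{[-1,1]}$ vanishes on the line $\re\la=1/2$, by symmetry. Off the real
axis, its gradient can vanish only if $(\la-1)^2-1=\la^2-1$. So $1/2+i$ is an ordinary
point. By Theorem \ref{thm:joint}, for large $k$ there are $p$ and $\hat p$ for which even
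a joint backward error below $k^{-2}$ requires a number of bits proportional to $k$.

No single root is to blame. By Lemma \ref{lem:basis}(a), a small error in one root is
explained by translating both polynomials. The obstruction is collective: the roots near
the line $\re\la=1/2$ are equispaced samples of an analytic function, and rounding
destroys this regularity.

Now let $p_1,p_2$ be series on $[-1,1]$ and $\hat p_1,\hat p_2$ series on $[0,2]$, all
with degree bound $k$. The equation $p_1p_2=\hat p_1\hat p_2$ has the same obstruction. In
contrast, the equation $p_1/p_2=\hat p_1/\hat p_2$ falls under Proposition
\ref{prop:list}(i), and it can be solved with blockwise backward error $\eps$ using
$O(\log(2k/\eps))$ bits.

\section{Block minimal basis linearizations}\label{sec:BMB}

In this section, $A$ and $C$ share one basis, $B$ and $D$ share another one, and
$d_A,d_D\ge1$. We analyze the pencils of \cite[Theorem 3.4]{PQ},
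\begin{equation}\label{eq:PQ}
\cL(\la)=\left[\begin{array}{c|c}M_A(\la)&M_B(\la)\\K_A(\la)&0\\\hline
-M_C(\la)&M_D(\la)\\0&K_D(\la)\end{array}\right].
\end{equation}
Following that paper, in this section and the next $K_A$ and $K_D$ denote minimal bases
with all row degrees $1$. Their dual minimal bases $N_A$ and $N_D$ have all row degrees
$d_A-1$ and $d_D-1$. The pencils $M_X$ satisfy $M_XN_A^T=X$ for $X=A,C$ and $M_XN_D^T=X$
for $X=B,D$. The order of $\cL$ is $N=nd_A+md_D$, and $\det\cL$ is a nonzero constant
multiple of $\det P$ \cite{PQ}. We assume that the construction is reasonably scaled:
$M_X$ depends linearly on $X$, with $\|M_X\|\le\Gamma\|X\|$, and
\begin{equation}\label{eq:scaled}
\br{\la}\|K_X(\la)^\dagger\|_2\le\Gamma,\qquad
\br{\la}\|N_X(\la)\|_2\le\Gamma w_X(\la)\qquad(X=A,D,\ \la\in\C).
\end{equation}
Theorem \ref{thm:double} shows that $2\log_2(1/\eps)+O(\log M)$ bits then suffice.

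\begin{theo}\label{thm:double}
There is an absolute constant $\kappa$ with the following property. Let the two bases be
$\Gamma$-admissible, and let the scaling assumptions above hold. Let $\|P\|=1$,
$M\ge\max\{2,n,m,d_A,d_D,\Gamma\}$ and $0<\eps<1$. Add to every scalar coefficient an
independent centered Gaussian variable with standard deviation $\eps M^{-8}$, and let
$\cL$ be the pencil \eqref{eq:PQ} of the result. With probability at least $1-1/M$, every
pencil $\wt\cL$ with $\|\wt\cL-\cL\|\le u:=\eps^2M^{-\kappa}$ is regular, and the list of
its finite eigenvalues has joint backward error at most $\eps$.
\end{theo}

\begin{proof}
The exponents hidden in $\preceq$ will not depend on $\kappa$. Let $P$ denote the
perturbed matrix. There are at most $M^6$ scalar coefficients, so the perturbation has
norm at most $\eps/4$ with probability at least $1-M^{-6}$. We work on this event.

Put $\mathsf K=\diag(K_A,K_D)$ and $\mathsf N=\diag(N_A,N_D)$, and let $\mathsf M$ consist
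of the remaining rows of $\cL$. The solution of $\mathsf Mv=b_1$, $\mathsf Kv=b_2$ is
\[
v=\mathsf K^\dagger b_2+\mathsf N^TP^{-1}(b_1-\mathsf M\mathsf K^\dagger b_2).
\]
Let $\widehat P=P\diag(w_AI_n,w_DI_m)^{-1}$, so that $\|\widehat P(\la)\|_2\le2$. By
\eqref{eq:scaled}, there is $L\preceq1$ with
\[
\psi(\la):=\br{\la}\|\cL(\la)^{-1}\|_2\le L\|\widehat P(\la)^{-1}\|_2 .
\]
The entries of $\widehat P(\la)$ are independent Gaussian variables with standard
deviation $\eps M^{-8}$. The $(j,i)$ entry of the inverse is zero or has the form
$1/(\widehat P_{ij}-a)$, with $a$ independent of the scalar entry $\widehat P_{ij}$.
Hence $\mathbb P(\|\widehat P(\la)^{-1}\|_2>t)\preceq(\eps t)^{-2}$. Integrating this tail
and using Markov's inequality, we get, with probability at least $1-1/M$ in total,
\begin{equation}\label{eq:area}
\int\Big(\psi-\frac1{2u}\Big)_+d\sigma\preceq\frac u{\eps^2}.
\end{equation}

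Almost surely, $\cL$ has $N$ finite eigenvalues $z_1,\dots,z_N$. Suppose that a pencil
within distance $u$ of $\cL$ is singular at a point $\la_1$ of the Riemann sphere, at
chordal distance $\varrho>0$ from these eigenvalues. Then $\psi(\la_1)\ge1/u$. A rotation
of the sphere preserves $\chi$, $\sigma$ and the form of $\psi$, so we may assume
$\la_1=0$. The integrand in \eqref{eq:area} is subharmonic away from the eigenvalues, and
$\sigma$ is radial. Therefore $\varrho^2/(2u)\preceq u/\eps^2$, that is,
$\varrho\preceq u/\eps$. For large $\kappa$, the $N$ chordal discs with this radius do not
cover the sphere. So all the pencils between $\cL$ and $\wt\cL$ are regular. By
continuity, the eigenvalues of $\wt\cL$ can be ordered so that
$\chi(\tilde z_j,z_j)\preceq u/\eps$.

We now move the eigenvalues one at a time by a classical rank-one shift; compare
\cite{BM}. Let $\ell_j=(\la-z_j)/\br{z_j}$. Let $\tilde\ell_j$ be a polynomial of degree at
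most one, with unit coefficient vector, that vanishes at $\tilde z_j$ (a constant if
$\tilde z_j=\infty$). Choose its phase so that the two coefficient vectors differ by at
most $\sqrt2\,\chi(\tilde z_j,z_j)$. At step $j$, take a unit vector $y$ with
$y^*P(z_j)=0$ for the current $P$, and replace $P$ by
\[
\Big(I+\frac{\tilde\ell_j-\ell_j}{\ell_j}\,yy^*\Big)P .
\]
This is a polynomial matrix with the same degree bounds, and its determinant is
$(\tilde\ell_j/\ell_j)\det P$. Since each column of $P$ uses only one basis, Lemma
\ref{lem:basis}(c) shows that the change has norm $\preceq(u/\eps)\|P\|$. For large
$\kappa$, the $N$ steps change $P$ by at most $\eps/2$ in total.
\end{proof}

\section{Application to scalar rational equations}\label{sec:scalar}

Consider the equation $d(\la)+c(\la)a(\la)^{-1}b(\la)=0$, where $a$ and $c$ are given in
the monomial basis and $b$ and $d$ in the Chebyshev basis $T_j$. The pencil proposed in
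\cite[Section 7]{PQ} has the form \eqref{eq:PQ}. For degree bound $k\ge3$, it uses
$N_A=[\la^{k-1}\ \cdots\ 1]$ and $N_D=[T_{k-1}\ \cdots\ T_0]$. The rows of $K_A$ are shifts
of $[-1\ \ \la]$. The rows of $K_D$ are shifts of $[-\frac12\ \ \la\ \ -\frac12]$, except
for the last one, which is $[0\ \cdots\ 0\ \ {-1}\ \ \la]$. Finally,
\[
M_A=[\,a_k\la+a_{k-1}\ \ a_{k-2}\ \cdots\ a_0\,],\qquad
M_B=[\,2b_k\la+b_{k-1}\ \ b_{k-2}-b_k\ \ b_{k-3}\ \cdots\ b_0\,],
\]
and $M_C$ and $M_D$ are formed in the same way from $c$ and $d$.

Theorem \ref{thm:double} applies to this pencil, also when the two degrees differ, with
$\Gamma$ polynomial in the degrees. Indeed, if the row vector $y$ holds the coefficients
of a polynomial $p(x)$, then $yK_X(\la)$ holds those of $(\la-x)p(x)$. So the first bound
in \eqref{eq:scaled} follows from Lemma \ref{lem:basis}(c). The second one follows from
the recurrences of the two bases.

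Theorem \ref{thm:unstable} shows that the random perturbation cannot be omitted.

\begin{theo}\label{thm:unstable}
Let $a=\la^k$, $c=\la^k+8^{-k}$, $b=T_k$ and $d=T_{k-1}$. Let $\wt\cL$ be obtained from
the pencil above by adding $u$ to its $(2k,k)$ entry. If $k$ is large and
$2^{-k/20}\le u\le1$, then the list of eigenvalues of $\wt\cL$ has joint backward error at
least $1/k$.
\end{theo}

\begin{proof}
Let $U_j$ be the Chebyshev polynomials of the second kind, and let
$V=[U_{k-2}\ \cdots\ U_0\ \ 0]$. Then $K_DV^T=[0\ \cdots\ 0\ \ {-1}]^T$. Hence the rows of
$\wt\cL$ that come from $K_A$ and $K_D$ annihilate the vectors $[N_A\ \ uV]^T$ and
$[0\ \ N_D]^T$. Multiply $\wt\cL$ on the right by the identity matrix with columns $k$ and
$2k$ replaced by these vectors. This shows that $\det\wt\cL$ is a nonzero constant
multiple of
\[
\det\begin{bmatrix}a+uU_{k-1}&b\\-c+uU_{k-2}&d\end{bmatrix}=ad+bc+u,
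\]
where we used $U_{k-1}T_{k-1}-T_kU_{k-2}=1$.

Suppose that $\tilde a\tilde d+\tilde b\tilde c=\gamma(ad+bc+u)$ for a constant $\gamma$,
and that each of the four polynomials has been changed by at most $3/k$ in norm. The
coefficients of $\la^{2k}$ give $\gamma=1+O(1/k)$. On $|\la|\le1/4$ we have
$|T_j|\le(4/3)^j$, so $|ad+bc|\le3^{1-k}=o(u)$ there.

Put $\theta_j=(j-\frac12)\pi/k$ and $x_j=\cos\theta_j$. Select $l+1$ consecutive indices
with $|x_j|\le1/8$, where $l=\lfloor k/20\rfloor$. For $|\im\theta|\le1/k$, the changes in
$b(\cos\theta)$ and $d(\cos\theta)$ are $O(k^{-1/2})$. By Rouch\'e's theorem, $\tilde b$
has roots $\tilde x_j=x_j+O(k^{-3/2})$, and
$\tilde d(\tilde x_j)=(-1)^{j-1}\sin\theta_j+O(k^{-1/2})$. Therefore
\[
\tilde a(\tilde x_j)=\frac{(-1)^{j-1}u}{\sin\theta_j}\,(1+o(1)),\qquad
\prod_{i\ne j}(\tilde x_j-\tilde x_i)=\big(1+O(k^{-1/2}\log k)\big)\prod_{i\ne j}(x_j-x_i).
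\]
The last products alternate in sign and have modulus at most $4^{-l}$. So the divided
difference of $\tilde a$ at the points $\tilde x_j$ has modulus at least $u4^l/2$. On the
other hand, $|\tilde a|\le2$ on the unit circle and $|\tilde x_j|\le1/7$, so Cauchy's
formula bounds it by $2(7/6)^{l+1}$. For large $k$ this is a contradiction. Since
$\|P\|<3$, the theorem follows.
\end{proof}

This is a worst-case statement about perturbations of the pencil. It does not assert that
a particular implementation of QZ commits this error.

\section{Conclusions and future work}\label{sec:conclusions}

For bases that are well conditioned on convex sets, and for proportional degrees, the
zeros of $D+CA^{-1}B$ can be computed with small blockwise backward error in logarithmic
precision exactly when \eqref{eq:balanced} holds. The pairing of bases in \cite{PQ} meets
this condition. Its monomial--Chebyshev pencil nevertheless needs a safeguard, and for the
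joint error a random perturbation with doubled precision is enough.

Our results concern the zeros only, and they allow complex perturbations. We have not
tried to optimize the exponents in Theorem \ref{thm:upper}. For the joint error, Theorem
\ref{thm:joint} leaves open the case in which $g$ changes sign without vanishing at an
ordinary point. It also remains to find a deterministic substitute for the random step,
and to extend the characterization to longer sums and products of polynomial matrices.

\appendix

\section{Proof of Lemma \ref{lem:generic}}\label{app:generic}

We first record three elementary facts.

\medskip\noindent
\emph{Fact 1. Let $F\not\equiv0$ be a polynomial that is affine in each variable $x_e$.
Let the $x_e$ be independent Gaussian variables with arbitrary means and standard
deviations $s_e>0$. Then $\E|s_e\partial_eF/F|^{3/2}$ and
$\E|s_es_{e'}\partial_e\partial_{e'}F/F|^{3/2}$ are bounded by an absolute constant.}

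Given the other variables, $\partial_eF/F$ is zero or has the form $1/(x_e-a)$. This gives
the first bound, even conditionally. If $\partial_eF\not\equiv0$, write
$\partial_e\partial_{e'}F/F=(\partial_eF/F)(\partial_{e'}\partial_eF/\partial_eF)$. The
second factor does not involve $x_e$, so the first bound can be applied twice.

\medskip\noindent
\emph{Fact 2. Let $T$ have $p$ columns and more than $p$ rows, with independent Gaussian
entries of standard deviation at least $s$. Then $\E\|T^\dagger\|_2^3=O(p^3s^{-3})$.}

The norm of row $j$ of $T^\dagger$ is the reciprocal of the distance from column $j$ of
$T$ to the span of the other columns. This column is $s\zeta$ plus an independent vector,
with $\zeta$ standard Gaussian. Project it onto a two-dimensional subspace orthogonal to
the other columns, and use that $\|x\|_2^{-3}$ is locally integrable on $\C^2$.

\medskip\noindent
\emph{Fact 3. If $f\not\equiv0$ is a polynomial, $f(z)=0$ and
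$\int_{|\la-z|<2\varrho}|f''/f|\,d^2\la\le1$, then $z$ is a simple root, and there is no
other root within distance $\varrho$.}

This is a variant of London's criterion \cite{London}. Choose $\varrho_1\in(\varrho,2\varrho)$
so that the integral of $|f''/f|$ over $|\la-z|=\varrho_1$ is at most $1/\varrho$. Then
$F(x)=f(z+\varrho_1x)=\sum_{j\ge1}F_jx^j$ satisfies $\oint_{|x|=1}|F''/F|\,|dx|\le2$.
Normalize so that $\max_{|x|=1}|F|=1$. Cauchy's formula gives $j(j-1)|F_j|\le1/\pi$. Hence
$\sum_{j\ge2}|F_j|\le1/\pi<1-1/\pi\le|F_1|$, and Rouch\'e's theorem applies.

\begin{proof}[Proof of Lemma \ref{lem:generic}]
We use Markov's inequality a bounded number of times, and we enlarge the exponents so that
the failure probabilities add up to at most $1/M$.

(a) There are at most $4M^2(M+1)\le M^6$ scalar coefficients. The squared norm of the
perturbation thus has expectation at most $M^{-10}$, and (a) fails with probability at
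most $M^{-6}$.

(b) Fix $\la\notin\Xi$, possibly $\la=\infty$. The entries of $H(\la)$ are independent
Gaussian variables. By Lemma \ref{lem:basis}(b), those outside $H_{22}$ have standard
deviation $\succeq1$. The entries of $H_{22}(\la)$ have positive standard deviation or
vanish identically. Since $n_1\ge m_2$, some permutation matrix has a zero $(2,2)$ block,
so $\det H$ and $\det H_0$ are nonzero polynomials in the random entries. By Fact 1, the
$(1,1)$, $(1,2)$ and $(2,1)$ blocks of $H^{-1}$ have moments of order $3/2$ that are
$\preceq1$. By Facts 1 and 2, the same is true of $H_{12}^\dagger$. The remaining block is
\[
(H^{-1})_{22}=-H_{12}^\dagger H_{11}(H^{-1})_{12}.
\]
H\"older's inequality now gives
$\E\|H(\la)^{-1}\|_2^{1/2}\preceq1+\sum_{\xi\in\Xi}|\la-\xi|^{-1/2}$. The same argument
applies to $H_0$, and Fact 1 applies to $A/q_A$. Integrating against $\sigma$, and also
taking $\la=\infty$, we obtain (b).

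(c) We treat $f$; the proof for $f_0$ is identical. By \eqref{eq:H},
$\|H(\la)-H_\infty\|_2\preceq1/|\la|$ for $|\la|\ge4M$. Together with (b), this shows that
all the roots have modulus $\preceq1$.

Let $p_e$ be the scalar entries of $P$, with weights $w_e$, and regard $f$ as a polynomial
in these entries. Put
\[
S(\la)=\sum_ew_e\Big|\frac{\partial_ef}f\Big|
+\sum_{e\ne e'}w_ew_{e'}\Big|\frac{\partial_e\partial_{e'}f}f\Big| .
\]
The standard deviation of $p_e(\la)$ is $M^{-8}w_e(\la)$, so Fact 1 gives
$\E S(\la)^{3/2}\preceq1$ for every $\la\in\C$. On the event (a), Lemma \ref{lem:basis}(a)
gives $|p_e'|+|p_e''|\preceq w_e$. By the chain rule,
\[
|f'/f|+|f''/f|\preceq S .
\]
If $f$ has a root within distance $\varrho$ of a node $\xi$, the argument principle gives
$\int_{|\la-\xi|<2\varrho}|f'/f|\,d^2\la\ge2\pi\varrho$. The integral of $S$ over this disc
has expectation $\preceq\varrho^2$. So the probability that (a) holds and some root is
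within $\varrho$ of $\Xi$ is $\preceq\varrho$, which is negligible for a suitable
$\varrho\succeq1$.

We may also assume that $\int S^{3/2}d\sigma\preceq1$. For a root $z$ and $\varrho\le1$,
H\"older's inequality then gives
$\int_{|\la-z|<2\varrho}|f''/f|\,d^2\la\preceq\varrho^{2/3}$. By Fact 3, the roots are
simple and have mutual distances $\succeq1$. This proves (c) and fixes $\kappa_1$.

(d) Let $T$ be one of the listed matrices, transposed if necessary so that it has more
rows than columns. By Fact 2, we may assume that $\int\|T^\dagger\|_2^3\,d\sigma\preceq1$.
Within distance $r/2$ of $\Omega$ we have $\|T'\|_2\preceq1$. Suppose that
$\sigma_{\min}(T(\la_0))\le\eta\le1$ at a point $\la_0\in\Omega$, with $\eta>0$. Then
$\sigma_{\min}(T)\le2\eta$ on a disc about $\la_0$ of radius $\succeq\eta$, so the integral
is $\succeq1/\eta$. Hence $\eta\succeq1$.

(e) Condition on a value of $P_0$ that satisfies its part of (c) and (d), and let
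$f_0(\alpha)=0$. As the root is simple, the adjugate of $P_0(\alpha)$ is $xy^T$, where $x$
and $y$ are nonzero right and left null vectors. By (d), their second blocks $x_2$ and
$y_2$ are nonzero. Now $f(\alpha)$ is a polynomial in the entries of $P_{22}(\alpha)$ whose
linear part $y_2^TP_{22}(\alpha)x_2$ is not identically zero. Since $P_{22}(\alpha)$ has a
density, $f(\alpha)\ne0$ almost surely.
\end{proof}

\section{Proof of the lower bounds in Theorems \ref{thm:main} and \ref{thm:joint}}
\label{app:lower}

\begin{proof}
If $g$ is not constant, then it has an ordinary point. Otherwise $g$, being continuous,
would be constant on every line that meets the four boundaries and the two axes in finitely
many points, and hence on $\C$. Let $\la_0$ be an ordinary point; for Theorem
\ref{thm:joint}, choose it with $g(\la_0)=0$. Fix a closed disc $\mathcal U$ about $\la_0$,
of radius $3r_0$, that consists of ordinary points. All the estimates below hold as
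$k\to\infty$, uniformly over the perturbations considered.

\medskip\noindent
\emph{The representation.}
If $\mathcal U\subset K_X$, put $G_X=0$ and $f_{X,j}=1$. Otherwise $\mathcal U$ is disjoint
from $K_X$. We then let $G_X$ be a branch on $\mathcal U$ of the logarithm of the conformal
map $\Phi$ of $K_X$, and we let $f_{X,j}$ be the Faber polynomial of degree $j$. In both
cases $\re G_X=g_X$, $f_{X,0}=1$, $\|f_{X,j}\|_{K_X}\le2$, and
$f_{X,j}=e^{jG_X}(1+o(1))$ on $\mathcal U$ as $j\to\infty$.

Select one block with $\delta_X>0$, and put $x_X=(\la-\la_0)f_{X,d_X-1}$ for this block. For
the other three put $x_X=f_{X,d_X}$. Let $\varsigma=1$ if the selected block is $B$ or $C$,
and $\varsigma=-1$ otherwise. With $e_1$ denoting first unit vectors, define
\[
A=x_AI_n,\qquad B=e^{-kg(\la_0)}x_B\,e_1e_1^T,\qquad C=x_C\,e_1e_1^T,\qquad D=x_DI_m .
\]

Consider any representation with $\|\wt X-X\|\le k^{-2\beta-1}\tau_X$. We work on the
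annulus $e^{-1}r_0<|\la-\la_0|<er_0$. There $w_X=O(k^\beta)|x_X|$, by Lemma
\ref{lem:convex}, and we also have $\|x_X\|=O(k^\beta)$. In the blockwise case, the value of
each block on the annulus therefore changes by a relative amount $O(1/k)$. The same holds in
the joint case, because then $g(\la_0)=0$ and $\|P\|=O(k^\beta)$. Consequently,
\[
\wt D^{-1}\wt C\wt A^{-1}\wt B=\omega\,\big(e_1e_1^T+O(1/k)\big),\qquad
\omega=e^{-kg(\la_0)}\frac{x_Bx_C}{x_Ax_D}.
\]
The matrix in parentheses has a simple eigenvalue $h(\la)=1+O(1/k)$, which is holomorphic
and single-valued on the annulus. Every solution of $\omega h=-1$ is a root of $\det\wt P$.
The unperturbed $P$ is regular, since $\omega$ is not constant.

\medskip\noindent
\emph{The roots are samples of an analytic function.}
Let $G=\delta_BG_B+\delta_CG_C-\delta_AG_A-\delta_DG_D-g(\la_0)$. Then
$\re G=g-g(\la_0)$, and $G'\ne0$ on $\mathcal U$. Parametrize the annulus by
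$\la(s)=\la_0+r_0e^s$, with $s$ in the rectangle
$\mathcal S=\{|\re s|<1,\ |\im s|<4\pi\}$. We can write $-\omega h=e^{kt(s)}$, where $t$ is
holomorphic on $\mathcal S$ and
\begin{equation}\label{eq:t}
t(s)=G(\la(s))+O(1/k),\qquad t(s+2\pi i)=t(s)+\frac{2\pi i\varsigma}k .
\end{equation}
The second relation comes from the factor $(\la-\la_0)^\varsigma$ in $\omega$.

The harmonic function $\re G$ has mean zero on $|\la-\la_0|=r_0$. So there is
$s_*\in[-\pi i,\pi i]$ such that $t_*=G(\la(s_*))$ is purely imaginary. By \eqref{eq:t} and
Rouch\'e's theorem, there is $\rho>0$, independent of $k$, such that $t$ has a holomorphic
local inverse $s(\cdot)$ on the disc $|t-t_*|<\rho$, with values in $|s-s_*|<1/2$.

Let $t_0$ be a point of $(2\pi i/k)\mathbb Z$ nearest to $t_*$, and let
$J=\lfloor\rho k/30\rfloor$. For $|j|\le J$ put
\[
t_j=t_0+2\pi ij/k,\qquad s_j=s(t_j),\qquad z_j=\la(s_j).
\]
Then $|t_j-t_*|\le\rho/4$, and the points $z_j$ are roots of $\det\wt P$. On
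$|s-s_*|\le1/2$, the function $t$ is Lipschitz and $\la(s)$ is bi-Lipschitz, uniformly in
$k$. So, for a constant $c_1>0$,
\begin{equation}\label{eq:gap}
|z_\varsigma-z_0|\ge c_1/k .
\end{equation}
By Cauchy's formula on $|t-t_*|=3\rho/4$, the divided differences of order $p$ of
$\la(s(t))$ at the points $t_j$ are bounded by $c_2(2/\rho)^p$, for a constant $c_2$.

Let $l=\lfloor\gamma k\rfloor$, where $0<\gamma\le\rho/30$ will be fixed below. The forward
differences of order $l$ of the sequence $(z_j)$ have modulus at most
\begin{equation}\label{eq:diff}
l!\,\Big(\frac{2\pi}k\Big)^lc_2\Big(\frac2\rho\Big)^l
\le c_2\Big(\frac{4\pi l}{\rho k}\Big)^l\le c_22^{-l}.
\end{equation}

\medskip\noindent
\emph{The roots cannot all be short floating-point numbers.}
Suppose that all the $z_j$ are $b$-bit numbers, with $b\le l/2$. Since $\mathcal U$ avoids
the axes, there is an integer $e_0$ such that the real and imaginary parts of its points
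have modulus at least $2^{-e_0}$. Hence $z_j\in2^{-b-e_0}\mathbb Z[i]$, and the forward
differences lie in the same lattice. By \eqref{eq:diff}, those of order $l$ vanish when $k$
is large. Thus $z_j=\Pi(t_j)$ for all $|j|\le J$, where $\Pi$ is a polynomial of degree less
than $l$. Define
\[
E(s)=\Pi(t(s))-\la(s)\qquad(s\in\mathcal S).
\]
Newton's interpolation formula and the bound on the divided differences give $|E|\le c_3^l$
on $\mathcal S$, with $c_3>1$ independent of $k$ and $\gamma$.

The function $E$ has the $2J+1$ distinct zeros $s_j$ in the compact set
$\mathcal S'=\{|\re s|\le\frac12,\ |\im s|\le3\pi+\frac12\}$. Map $\mathcal S$ conformally
onto the unit disc and divide by the corresponding Blaschke product. This gives
$|E|\le c_3^l\vartheta^{2J+1}$ on $\mathcal S'$, where $\vartheta<1$ is the
pseudohyperbolic diameter of $\mathcal S'$ in $\mathcal S$. Now fix $\gamma$ so small that
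$c_3^\gamma\vartheta^{\rho/15}<1$. Then $E$ is exponentially small in $k$ on $\mathcal S'$.
But $s_0+2\pi i\in\mathcal S'$, and by \eqref{eq:t}
\[
E(s_0+2\pi i)=\Pi(t_\varsigma)-\la(s_0)=z_\varsigma-z_0 .
\]
This contradicts \eqref{eq:gap} for large $k$.

Hence every representation with $\|\wt X-X\|\le k^{-2\beta-1}\tau_X$ has a root that is not
a $\lfloor\gamma k/3\rfloor$-bit number. No list of such numbers is exact for it, and both
lower bounds follow with $c=\gamma/3$.
\end{proof}

\end{document}
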